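\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem,cite}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newcommand{\R}{\mathbb R}
\newcommand{\calC}{\mathcal C}
\newcommand{\calD}{\mathcal D}
\newcommand{\calE}{\mathcal E}
\newcommand{\calH}{\mathcal H}
\newcommand{\calS}{\mathcal S}
\newcommand{\calY}{\mathcal Y}
\newcommand{\bq}{\mathbf q}
\newcommand{\eps}{\varepsilon}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title{Balanced regularity in linear-quadratic Neumann control of the wave equation holds exactly for boundaries with positive principal curvatures}
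\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the wave equation $w_{tt}-\Delta w+w=g$ on a smooth bounded domain $\Omega\subset\R^d$, $d\ge2$, with an unconstrained Neumann control on the whole boundary. The cost is the time integral of the energy plus the squared $L^2$-norm of the control, over a finite or infinite horizon. The Lagrange multiplier is continuous in time with values in the energy space $H^1(\Omega)\times L^2(\Omega)$, whereas states driven by $L^2$-controls need not be. We determine when optimality removes this imbalance. If all principal curvatures of the boundary are positive, then the optimal state is continuous in the energy space for every initial value of finite energy and every $L^2$-source. On the infinite horizon and without source, the optimal states then form an exponentially stable $C_0$-semigroup, although the control operator is not admissible. The condition is also necessary: if one principal curvature is nonpositive at one point, then the optimal state has unbounded energy for generic initial values and zero source. The positive result rests on an improved regularity of the multiplier in the directions tangent to the boundary.
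\end{abstract}

\section{Introduction}
The linear-quadratic regulator for hyperbolic equations with boundary control is a classical topic, see \cite{FLT,LTbook}. One of its basic instances is the damping of a wave by a force on the boundary $\Gamma$ of a smooth bounded domain $\Omega\subset\R^d$. With the state $x=(w,w_t)$ in the energy space $X=H^1(\Omega)\times L^2(\Omega)$, it reads
\begin{equation}\label{eq:OCP}
\begin{aligned}
\min\ &J(x,u)\coloneqq\frac12\int_0^T\|x(t)\|_X^2+\alpha\|u(t)\|_{L^2(\Gamma)}^2\,\mathrm dt+\frac\beta2\|x(T)\|_X^2\\
\mathrm{s.t.}\ &w_{tt}-\Delta w+w=g\ \text{ in }(0,T)\times\Omega,\qquad \partial_\nu w=u\ \text{ on }(0,T)\times\Gamma,\qquad x(0)=x_0.
\end{aligned}
\end{equation}
Here, $\alpha>0$, $\beta\ge0$, $x_0\in X$, $g\in L^2((0,T)\times\Omega)$ and $0<T\le\infty$, where $\beta=0$ if $T=\infty$.

For bounded control operators, Preuster and Schaller \cite{PS} show that the optimality systems of such problems have balanced regularity. By identifying the dual companion of the state operator, they find that the multiplier, like the state, is a continuous $X$-valued solution of an evolution equation. In their setting, the state is regular from the outset, and the cost functional lifts the multiplier to the same level.

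For \eqref{eq:OCP} with $d\ge2$, the imbalance has the opposite direction. The multiplier is still continuous in $X$, but the control operator is not admissible, i.e., $L^2$-controls can drive the state out of $X$ \cite{LT90}. In general, one third of a derivative is lost, and less is lost at flat or concave boundaries \cite{Tataru}. The worst case is caused by waves which glide along a convex boundary, cf.\ Section~\ref{sec:example}. Hence, the Riccati theories which assume admissibility \cite{FLT,WW} do not apply in the energy space. Regulator problems without this assumption are treated in \cite{LT93} and, for operator and system nodes, in \cite{OS,RS}. These general theories do not decide whether the optimal state of \eqref{eq:OCP} stays in $X$. The cost only gives $x\in L^2(0,T;X)$. Thus, it is not clear that the problem can be restarted from the optimal state at every time, or that the optimal closed loop is a well-posed dynamical system on $X$.

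\smallskip
\noindent\textbf{Contribution and outline.} We answer this question for every smooth bounded domain in dimension $d\ge2$. For each choice of $T$, $\alpha$ and $\beta$ as above, we prove:
\begin{quote}\itshape
The optimal state of \eqref{eq:OCP} is continuous with values in $X$ for all data $(g,x_0)$ if and only if all principal curvatures of $\Gamma$ are positive everywhere.
\end{quote}
Thus, the geometry which is worst for the open loop is the only one in which the optimal closed loop is well-posed.

After a motivating example in Section~\ref{sec:example}, we derive the optimality system in Section~\ref{sec:setting}. Our main result, the sufficiency of the curvature condition, is Theorem~\ref{thm:main} in Section~\ref{sec:balancing}. We introduce a weight $W$ which measures how close a wave is to gliding. We then test the state equation with a fractional integral of the multiplier along the wave flow of $\Gamma$. This shows that the optimal cost stays finite when weighted with $W$, which is just enough to bound the energy. In Section~\ref{sec:necessity}, we prove necessity, see Theorem~\ref{thm:necessity}. It is related to the peaking of cheap control problems in finite dimensions \cite{FG}. Section~\ref{sec:feedback} applies both results to the optimal feedback semigroup, and Section~\ref{sec:conclusion} contains concluding remarks.

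Several tools have classical origins. The scales in $W$ are the Airy scales of glancing waves, see, e.g., \cite{Tataru,IS}, and the boundary estimates are weighted forms of Rellich's identity. The proof of Lemma~\ref{lem:V}(ii) is the argument of Helson and Szeg\H o \cite{HS}. Commutation with the dynamics was used to improve the regularity of minimal norm controls for admissible systems in \cite{DL,EZ}.

\section{A motivating example: gallery modes of the disc}\label{sec:example}
This section explains the choice of the weight and is not used in the proofs. On the unit disc, a Neumann eigenfunction with angular frequency $n$ and eigenvalue $j^2>0$, normalized in $L^2(\Omega)$, has a trace of norm $\sqrt2\,b$ in $L^2(\Gamma)$, where
\[
b=(1-n^2/j^2)^{-1/2}.
\]
For the lowest mode with given large $n$, the difference $j-n$ is of order $n^{1/3}$, and so is $b$. This is the loss of one third of a derivative.

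Suppose that such a mode could be controlled independently of the others. Its amplitude would satisfy $\dot x=\mathrm i\omega x+bu$, and the optimal feedback on the infinite horizon would be $u=-x/\sqrt\alpha$. Hence,
\[
|x(t)|=e^{-bt/\sqrt\alpha}|x_0|,\qquad \int_0^\infty b\,\big(|x|^2+\alpha|u|^2\big)\,\mathrm dt=\sqrt\alpha\,|x_0|^2 .
\]
So the modes which obstruct admissibility are damped fastest. Moreover, the energy flux $2b\re(u\bar x)$ is bounded by the running cost weighted with $b$. The difficulty is that the modes are strongly coupled through the control, and that a general domain admits no separation of variables. We prove the weighted bound in Proposition~\ref{prop:weighted}, with an operator $W$ in place of $b$.

\section{Problem setting and optimality conditions}\label{sec:setting}
\subsection{Setting}
Let $\Omega\subset\R^d$, $d\ge2$, be a bounded domain with $C^\infty$-boundary $\Gamma$, outer unit normal $\nu$ and shape operator $S=\mathrm d\nu$. We call $\Omega$ \emph{strictly convex} if $S$ is positive definite at every point of $\Gamma$. Spaces are complexified when needed, and $[0,T]$ means $[0,\infty)$ if $T=\infty$.

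Let $A_0=I-\Delta$ with $D(A_0)=\{w\in H^2(\Omega):\partial_\nu w=0\}$. The same symbol denotes its extension $H^1(\Omega)\to H^1(\Omega)'$. The operator
\[
A=\begin{bmatrix}0&I\\-A_0&0\end{bmatrix},\qquad D(A)=D(A_0)\times H^1(\Omega),
\]
is skew-adjoint in $X$. It extends to an isomorphism $A_{-1}$ from $X$ onto $X_{-1}=L^2(\Omega)\times H^1(\Omega)'$, the dual of $D(A)$. Let $U=L^2(\Gamma)$, and let $B\in L(U,X_{-1})$ be the adjoint of $B^*\in L(D(A),U)$, $B^*z=z_2|_\Gamma$.

A \emph{trajectory with data} $(f,x_0)\in L^2(0,T;X)\times X$ is a pair $(x,u)\in L^2(0,T;X)\times L^2(0,T;U)$ such that $x\in C([0,T];X_{-1})$ is the mild solution of
\[
x'=A_{-1}x+Bu+f,\qquad x(0)=x_0 .
\]
In \eqref{eq:OCP}, we minimize over the trajectories with $f=(0,g)$, and we then call $g$ the \emph{source}. The terminal cost is omitted if $\beta=0$, and it equals $+\infty$ if $\beta>0$ and $x(T)\notin X$.

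For a function $q$ of time with values in $H^1(\Omega)$, we write
\[
\bq=(q,q_t),\qquad \Box q=q_{tt}+A_0q .
\]
In particular, $\Box q\in L^2$ includes the homogeneous Neumann condition. By $q_t|_\Gamma$ we mean the distributional time derivative of the trace of $q$. We define
\[
\calY=\big\{q:\ \bq\in L^2(0,\infty;X),\ \Box q\in L^2((0,\infty)\times\Omega),\ q_t|_\Gamma\in L^2(0,\infty;U)\big\}.
\]
As $A$ generates a unitary group, every $q\in\calY$ satisfies $\bq\in C([0,\infty);X)$ and
\begin{equation}\label{eq:energy}
\|\bq(0)\|_X^2=-2\re\int_0^\infty\langle\Box q,q_t\rangle_{L^2(\Omega)}\,\mathrm dt .
\end{equation}

\begin{lemma}[Green identity]\label{lem:green}
Let $(x,u)$, $x=(w,w_t)$, be a trajectory with source $g$. For $t_1,t_2\in[0,T]$ and $q\in C^\infty([0,T];D(A_0))$,
\begin{equation}\label{eq:green}
\big[\langle x,\bq\rangle_{X_{-1},D(A)}\big]_{t_1}^{t_2}=\int_{t_1}^{t_2}\langle w_t,\Box q\rangle_{L^2(\Omega)}+\langle g,q_t\rangle_{L^2(\Omega)}+\langle u,q_t\rangle_U\,\mathrm dt .
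\end{equation}
If instead $q\in\calY$ vanishes for $t\ge T$, then this integral over $(0,T)$ equals $-\langle x_0,\bq(0)\rangle_X$.
\end{lemma}
\begin{proof}
The first claim is the product rule, since $\bq'-A\bq=(0,\Box q)$. For the second claim, apply it to $q^\delta(t)=\int\varphi(s)q(t+\delta s)\,\mathrm ds$ with a mollifier $\varphi\in C_c^\infty(0,1)$, and let $\delta\to0$. If $T=\infty$, the function $\langle x,\bq^\delta\rangle_X$ is integrable and hence tends to zero along a sequence $t_2\to\infty$.
\end{proof}

\subsection{Existence of optimal solutions and optimality conditions}
We use the classical fact that, for every smooth bounded $\Omega$, the damping $u=-B^*x$ on the whole boundary yields an exponentially stable semigroup on $X$, see \cite[Sec.~5]{BLR} and \cite{LT92}. Its energy identity is $\frac{\mathrm d}{\mathrm dt}\|x\|_X^2=-2\|u\|_U^2+2\re\langle f,x\rangle_X$. Hence, for all data there is a trajectory with
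\begin{equation}\label{eq:finitecost}
J(x,u)\le C\big(\|f\|_{L^2(0,T;X)}^2+\|x_0\|_X^2\big),
\end{equation}
where $C$ is independent of $T$. For a fixed $T<\infty$, one may simply take $u=0$.

\begin{proposition}\label{prop:optsys}
Problem \eqref{eq:OCP} has a unique solution $(x^*,u^*)$, $x^*=(w^*,w_t^*)$, which depends linearly on $(g,x_0)$. There is a multiplier $\lambda=(\lambda_1,\lambda_2)\in C([0,T];X)$ with
\begin{equation}\label{eq:optsys}
\lambda'=A_{-1}\lambda+x^*,\qquad \alpha u^*=B^*\lambda
\end{equation}
in the sense of distributions on $(0,T)$, and $\lambda(T)=-\beta x^*(T)$ if $T<\infty$. In particular,
\begin{equation}\label{eq:scalar}
\partial_t\lambda_1=\lambda_2+w^*,\qquad \Box\lambda_1=2w_t^*,\qquad \partial_t\lambda_1|_\Gamma=\alpha u^*+w^*|_\Gamma .
\end{equation}
Moreover, with $C$ independent of $T$,
\begin{equation}\label{eq:apriori}
J(x^*,u^*)^{1/2}+\|\lambda\|_{L^2(0,T;X)}\le C\big(\|g\|_{L^2}+\|x_0\|_X\big).
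\end{equation}
\end{proposition}
\begin{proof}
The trajectories with zero data and finite cost form a Hilbert space with the norm $(2J)^{1/2}$. By \eqref{eq:finitecost} and the projection theorem, there is a unique minimizer, it is linear in the data, and it is orthogonal to this space. Thus, its inner product with a trajectory $(h,v)$ of finite cost depends only on the data $(f,h_0)$ of $(h,v)$. By \eqref{eq:finitecost} and the Riesz theorem, there is $(\lambda,\lambda_0)\in L^2(0,T;X)\times X$ with \eqref{eq:apriori} and
\begin{equation}\label{eq:multiplier}
\int_0^T\langle x^*,h\rangle_X+\alpha\langle u^*,v\rangle_U\,\mathrm dt+\beta\langle x^*(T),h(T)\rangle_X=-\int_0^T\langle\lambda,f\rangle_X\,\mathrm dt-\langle\lambda_0,h_0\rangle_X .
\end{equation}
Choose $v=0$ and $h\in C_c^1([0,T];D(A))$. As in \cite[Sec.~5.3]{PS}, this yields the differential equation for $\lambda$, its terminal value and $\lambda(0)=\lambda_0$. Hence, $\lambda\in C([0,T];X)$.

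Next, let $\varphi\in C_c^\infty(0,T)$ be real and $v_0\in U$. By the differential equation, $\lambda_\varphi=\int\varphi\lambda\,\mathrm dt$ belongs to $D(A)$. Choose $v=\varphi v_0$ and $h=-\varphi A_{-1}^{-1}Bv_0$, so that $f=h'$. Then \eqref{eq:multiplier} gives
\[
\alpha\int_0^T\varphi\langle u^*,v_0\rangle_U\,\mathrm dt=-\langle A\lambda_\varphi,A_{-1}^{-1}Bv_0\rangle_X=\langle B^*\lambda_\varphi,v_0\rangle_U .
\]
This proves \eqref{eq:optsys}, and \eqref{eq:scalar} follows by writing out the components.
\end{proof}

\section{Balancing regularity on strictly convex domains}\label{sec:balancing}
Throughout this section, $\Omega$ is strictly convex. We write $a\lesssim b$ if $a\le Cb$, and $a\approx b$ if $a\lesssim b\lesssim a$. The constant may depend on $\Omega$, $\alpha$ and the fixed symbols and cutoffs, but not on the horizon $T$ or the frequency $\tau$.

\subsection{Weights near the boundary}
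For small $r_0>0$, the map $(r,y)\mapsto y-r\nu(y)$ is a diffeomorphism from $[0,r_0]\times\Gamma$ onto a neighborhood of $\Gamma$ in $\overline\Omega$. Let $\calC=(0,r_0)\times\Gamma$. The volume element is $\gamma\,\mathrm dr\,\mathrm dy$ with $\gamma=\det(I-rS)$. With $\Lambda=(I-\Delta_\Gamma)^{1/2}$, we have
\[
I-\Delta=-\partial_r^2+\Lambda^2+rR+\calE,\qquad R=I-\operatorname{div}_\Gamma\Big(\frac{(I-rS)^{-2}-I}{r}\,\nabla_\Gamma\Big),
\]
where $\calE$ is a first-order differential operator with smooth coefficients. Since $S>0$ and $\partial_r(I-rS)^{-2}=2S(I-rS)^{-3}$, we have, uniformly in $r$,
\begin{equation}\label{eq:convex}
\langle Rf,f\rangle_U\approx\langle(\partial_r(rR))f,f\rangle_U\approx\|\Lambda f\|_U^2 .
\end{equation}
Strict convexity enters only through \eqref{eq:convex}.

We denote by $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ the $L^2$-product and norm for the product measure on $\calC$ or $\R\times\calC$. A subscript $\Gamma$ refers to $\Gamma$ or $\R\times\Gamma$. A \emph{cutoff} is a smooth function of $r$ which equals $1$ near $r=0$ and vanishes near $r=r_0$, extended by zero to $\Omega$. We fix a cutoff $\chi$ with $\chi=1$ for $r\le r_0/4$ and $\chi=0$ for $r\ge r_0/2$.

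Under the Fourier transform in time, $\partial_t$ becomes $\mathrm i\tau$. We identify a function $F(\tau,\mu)$ on $\R\times[1,\infty)$ with the operator $F(\tau,\Lambda)$. Define
\[
k=|\tau|+\mu,\qquad Z=\mu^2-\tau^2,\qquad \sigma=(|Z|+\mu^{4/3})^{1/2},\qquad W=k/\sigma .
\]
Directly from the definitions,
\begin{equation}\label{eq:W}
1\lesssim W\lesssim\min(\mu,1+|\tau|)^{1/3},\qquad W^2\lesssim\sigma,\qquad W\approx1\ \text{ unless }\ \mu/2\le|\tau|\le2\mu .
\end{equation}
A \emph{weight} is a product $m$ of real powers of $W$, $k$ and $\mu$. We write $F\in\Sigma(m)$ if $F$ is locally Lipschitz in $\mu$ and
\[
|F|\lesssim m,\qquad |\partial_\mu F|\lesssim mW^2/\mu .
\]
We have $|\partial_\mu\sigma^2|\le4\mu$ and $\mu\le\sigma^2$. Hence, every weight satisfies $m\in\Sigma(m)$ and, for some $N$,
\begin{equation}\label{eq:temperate}
m(\tau,\mu)\lesssim m(\tau,\mu')(1+|\mu-\mu'|)^N .
\end{equation}

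\begin{lemma}\label{lem:tangential}
Let $Q$ be a differential operator of order $l\ge0$ on $\Gamma$ whose coefficients are smooth on $[0,r_0]\times\Gamma$. Let $m,n$ be weights and $F\in\Sigma(m)$. Then, uniformly in $r$ and $\tau$,
\[
\|nQf\|_\Gamma\lesssim\|n\Lambda^lf\|_\Gamma,\qquad \|n[F,Q]f\|_\Gamma\lesssim\|nmW^2\Lambda^{l-1}f\|_\Gamma,\qquad f\in C^\infty(\Gamma).
\]
\end{lemma}
\begin{proof}
Let $E_j=1_{[j,j+1)}(\Lambda)$ for $j\ge1$, and $Q_{ij}=E_iQE_j$. By \cite{Seeley}, $\Lambda$ is a scalar pseudodifferential operator of order one. Thus, all iterated commutators of $Q$ with $\Lambda$ have order $l$. On operators from the range of $E_j$ to that of $E_i$, the map $[\Lambda,\cdot]$ differs from multiplication by $i-j$ by a map of norm at most one. Consequently, $\|Q_{ij}\|\le C_Nj^l(1+|i-j|)^{-N}$ for every $N$. Further,
\[
E_i[F,Q]E_j=\big(F-F(\tau,j)\big)Q_{ij}-Q_{ij}\big(F-F(\tau,j)\big).
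\]
By \eqref{eq:temperate}, its norm is at most $C_N(mW^2)(\tau,j)\,j^{l-1}(1+|i-j|)^{-N}$. Both claims follow from \eqref{eq:temperate} and Schur's test.
\end{proof}

Let $\calH_\pm$ be the mutually dual Hilbert spaces on $\R\times\calC$ with the norms
\[
\|f\|_\pm=\|W^{\pm1/2}f\| ,
\]
and define $\|\cdot\|_{\Gamma,\pm}$ on $\R\times\Gamma$ in the same way. By Lemma~\ref{lem:tangential}, multiplication by a smooth function of $(r,y)$ is bounded on $\calH_\pm$. Extending by zero to $\Omega$ and using \eqref{eq:W}, we have
\begin{equation}\label{eq:embedding}
\|f\|_-\lesssim\|f\|\lesssim\|f\|_+\lesssim\|\Lambda^{1/6}f\|,\qquad \calH_-\hookrightarrow L^2(\R;H^1(\Omega)')\cap H^{-1}(\R;L^2(\Omega)).
\end{equation}

The operator $W$ does not respect the direction of time. We therefore introduce
\[
V(\tau,\mu)=1+\sum_\pm\mu^{1/2}\big(\mu^{1/3}-\mathrm i(\tau\pm\mu)\big)^{-1/2},
\]
with the principal branch of the root. On functions with bounded $\Lambda$-spectrum, it acts by
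\begin{equation}\label{eq:V}
(Vf)(t)=f(t)+\frac{2}{\sqrt\pi}\,\Lambda^{1/2}\int_0^\infty s^{-1/2}e^{-s\Lambda^{1/3}}\cos(s\Lambda)f(t+s)\,\mathrm ds .
\end{equation}
Thus, $V$ is \emph{anticausal}, i.e., $(Vf)(t)$ only depends on the values of $f$ on $[t,\infty)$.

\begin{lemma}\label{lem:V}
\begin{enumerate}[label=(\roman*)]
\item We have $V\in\Sigma(W)$, $|\arg V|\le\pi/4$ and $\re V\approx|V|\approx W$.
\item Multiplication by the indicator function $1_I$ of a time interval is bounded for $\|\cdot\|_\pm$ and $\|\cdot\|_{\Gamma,\pm}$, uniformly in $I$, and tends to zero strongly as $|I|\to0$. Multiplication by $\varphi\in C_c^\infty(\R)$ is bounded as well.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\omega=\mu^{1/3}+||\tau|-\mu|$. Each summand of $V$ has its argument in $[-\pi/4,\pi/4]$. Hence, $\re V\approx|V|\approx1+(\mu/\omega)^{1/2}\approx W$. Moreover, $|\partial_\mu V|\lesssim W(\mu^{-1}+\omega^{-1})\lesssim W^3/\mu$. This shows (i).

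For (ii), it suffices to consider $f$ with bounded $\Lambda$-spectrum. Let $f_0=1_{(-\infty,t_0)}f$. By anticausality, $Vf_0$ vanishes for $t>t_0$, so that
\[
\|f_0\|_+^2\lesssim\re\langle Vf_0,f_0\rangle=\re\langle Vf_0,f\rangle\lesssim\|f_0\|_+\|f\|_+ .
\]
This gives the uniform bound on $\calH_+$, and on $\calH_-$ by duality. Strong convergence holds on the dense set of functions considered, since $W$ is bounded for bounded $\mu$. Finally, $\varphi=\int\varphi'(s)1_{(s,\infty)}\,\mathrm ds$. The proof on $\Gamma$ is the same.
\end{proof}

\subsection{Weighted estimates for the homogeneous Neumann problem}
We first fix $\tau$. A prime denotes $\partial_r$ in this subsection. Let
\[
L=-\partial_r^2+rR+Z,
\]
so that $\Box$ corresponds to $L+\calE$. Let $\calD$ consist of all $q\in H^2(\calC)$ with bounded $\Lambda$-spectrum which vanish near $r=r_0$ and satisfy $q'|_{r=0}=0$. For $f\in\calD$, integration by parts gives
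\begin{align}
\langle Lf,f\rangle&=\|f'\|^2+\langle rRf,f\rangle+\langle Zf,f\rangle,\label{eq:form}\\
-2\re\langle Lf,f'\rangle&=\langle(rR)'f,f\rangle+\langle Zf,f\rangle_\Gamma .\label{eq:rellich}
\end{align}
Only the term $rR$ of $L$ fails to commute with our symbols. The next lemma shows that the factor $r$ compensates for the loss $W^2$ in Lemma~\ref{lem:tangential}.

\begin{lemma}\label{lem:commutator}
For weights $m,n$, $F\in\Sigma(m)$ and $q\in\calD$,
\[
\|n[L,F]q\|\lesssim\|nmkq\|+\|nmW^{-1}Lq\| .
\]
\end{lemma}
\begin{proof}
We first show that $Y\coloneqq\|r\Lambda^2q\|$ satisfies
\begin{equation}\label{eq:airy}
Y\lesssim Y_0\coloneqq\|Lq\|+\|\sigma^2q\| .
\end{equation}
Both $\|-q''+rRq\|$ and $\|\Lambda^{4/3}q\|$ are at most $Y_0$. In particular, $\|q''\|\lesssim Y_0+Y$ and
\[
\|\Lambda^{2/3}q'\|^2=-\langle q'',\Lambda^{4/3}q\rangle\lesssim Y_0(Y_0+Y).
\]
Integration by parts yields
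\[
\re\langle-q'',r\Lambda^2q\rangle=\|r^{1/2}\Lambda q'\|^2+\re\langle\Lambda^{2/3}q',\Lambda^{4/3}q\rangle\ge-CY_0(Y_0+Y).
\]
Since $[\Lambda,R]$ has order two, \eqref{eq:convex} gives $\re\langle rRq,r\Lambda^2q\rangle\ge cY^2-CYY_0$. Adding both inequalities, we obtain $Y^2\lesssim Y_0(Y_0+Y)$ and hence \eqref{eq:airy}.

Now apply \eqref{eq:airy} to $\tilde mq$ for a weight $\tilde m$. By Lemma~\ref{lem:tangential} and \eqref{eq:W},
\[
\|[L,\tilde m]q\|\lesssim\|r\tilde m\Lambda^{5/3}q\|\lesssim\|r\tilde m\Lambda^2q\|^{1/2}\|\tilde m\sigma^2q\|^{1/2}.
\]
Young's inequality therefore gives
\begin{equation}\label{eq:airyweighted}
\|r\tilde m\Lambda^2q\|\lesssim\|\tilde mLq\|+\|\tilde m\sigma^2q\| .
\end{equation}
Finally, $\|n[L,F]q\|\lesssim\|rnmW^2\Lambda q\|$ by Lemma~\ref{lem:tangential}, and $W^2\mu\lesssim k+W^2\mu^2/k$ by \eqref{eq:W}. The claim follows from \eqref{eq:airyweighted} with $\tilde m=nmW^2/k$, because $W^2\sigma^2/k=k$ and $W^2/k\lesssim W^{-1}$.
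\end{proof}

We call $q$ a \emph{collar function} if $\bq\in L^2(\R;X)$, $q$ is supported in $\{r\le r_1\}$ for some $r_1<r_0$, and $\Box q\in\calH_-$. We write $Dq=(q_t,q',\Lambda q)$. The following result says that the boundary trace of such a function is larger than its energy norm by the factor $W$, up to source and lower-order terms.

\begin{proposition}\label{prop:line}
Every collar function $q$ satisfies
\begin{align}
\|Dq\|_+&\lesssim\|q_t\|_{\Gamma,-}+\|\Box q\|_-+\|Dq\|_-,\label{eq:obs}\\
\|q_t\|_{\Gamma,-}&\lesssim\|q_t\|_++\|\Box q\|_-+\|Dq\|_-,\label{eq:trace}\\
\|[\Box,V]q\|_-&\lesssim\|Dq\|_++\|\Box q\|_- .\label{eq:comm}
\end{align}
\end{proposition}
\begin{proof}
For almost every $\tau$, the Fourier transform of $q$ belongs to $D(A_0)$. Its spectral truncations with respect to $\Lambda$ lie in $\calD$ and converge in $H^2(\calC)$. By Plancherel's theorem, it suffices to prove the estimates for fixed $\tau$ and $q\in\calD$. Put
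\[
a=\|W^{1/2}kq\|,\qquad b=\|W^{-1/2}Lq\|+\|W^{-1/2}kq\| .
\]
By Lemma~\ref{lem:tangential}, $\|n\calE q\|\lesssim\|nDq\|$ for every weight $n$. Hence, $b\lesssim\|\Box q\|_-+\|Dq\|_-$ and $\|[\calE,V]q\|_-\lesssim\|Dq\|_+$. Thus, \eqref{eq:comm} follows from Lemma~\ref{lem:commutator} with $n=W^{-1/2}$ and $m=W$. That lemma also shows
\begin{equation}\label{eq:b}
\|nLFq\|\lesssim b\qquad\text{if }F\in\Sigma(m)\text{ and }nm\lesssim W^{-1/2}.
\end{equation}

Apply \eqref{eq:form} to $W^{3/2}q$. As $\sigma W^{3/2}=W^{1/2}k$ and $\sigma^{-1}W^{3/2}\lesssim W^{-1/2}$, we obtain
\begin{equation}\label{eq:normal}
\|W^{3/2}q'\|^2\le a\,\|\sigma^{-1}LW^{3/2}q\|+a^2\lesssim(a+b)^2 .
\end{equation}
Let $f=W^{1/2}q$. By \eqref{eq:rellich}, \eqref{eq:b} and \eqref{eq:normal},
\begin{equation}\label{eq:rellich2}
\big|\langle(rR)'f,f\rangle+\langle Zf,f\rangle_\Gamma\big|\le2\|W^{-1}Lf\|\,\|Wf'\|\lesssim b(a+b).
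\end{equation}
Moreover, \eqref{eq:W} implies
\begin{equation}\label{eq:a}
a\lesssim\min\big(\|\Lambda f\|,\|\tau f\|\big)+b .
\end{equation}
Since $-Z\le4W^{-2}\tau^2$, we deduce from \eqref{eq:convex}, \eqref{eq:rellich2} and \eqref{eq:a} that $a^2\lesssim\|W^{-1/2}\tau q\|_\Gamma^2+b(a+b)$. Together with \eqref{eq:normal}, this proves \eqref{eq:obs}.

For \eqref{eq:trace}, let $\zeta=\max(Z+2\mu^{4/3},0)$. Then $W^{-2}\tau^2\le\sigma^2\le\frac32(-Z+2\zeta)$. By \eqref{eq:rellich2} and $\langle\zeta f,f\rangle_\Gamma=-2\re\langle\zeta f,f'\rangle$,
\[
\|W^{-1/2}\tau q\|_\Gamma^2\lesssim(a+b)^2+\|W^{-1/2}\zeta q\|\,\|W^{3/2}q'\| .
\]
In view of \eqref{eq:normal} and \eqref{eq:a}, it remains to show $\|W^{-1/2}\zeta q\|\lesssim a+b$. Let $\psi\ge0$ be smooth with $\psi=0$ on $(-\infty,1]$ and $\psi=1$ on $[2,\infty)$. Then
\[
F=\psi(Z/\mu^{4/3})\,W^{-1/2}\sigma\in\Sigma(W^{-1/2}\sigma),
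\]
and $Z\ge\sigma^2/2$ on its support. Hence, \eqref{eq:form} and \eqref{eq:b} give $\|\sigma Fq\|\le2\|\sigma^{-1}LFq\|\lesssim b$. Where $|Z|\le2\mu^{4/3}$, we have $\zeta\le4\mu^{4/3}\lesssim Wk$. Thus, $W^{-1/2}\zeta\lesssim\sigma F+W^{1/2}k$ everywhere, which completes the proof.
\end{proof}

\subsection{Initial values}
Next, we relate the weighted norms to the energy at a fixed time. The first step is to extend an element of $X$ to a function of time, using the adjoint $V^*$ as a damping.

\begin{lemma}[Extension]\label{lem:extension}
For every $z\in X$, there is a function $q$ on $\R\times\Omega$, supported in $|t|\le1$, with the following properties.
\begin{enumerate}[label=(\roman*)]
\item $\bq$ is weakly continuous in $X$, $\bq(0)=z$, and $\|\bq(t)\|_X\le\|z\|_X$ for $|t|\le1/2$.
\item $\Box q=f_0+f_1$, where $f_1\in\calH_-$ is supported in $\{r\le r_0/4\}$ and
\[
\sup_t\|\bq(t)\|_X+\|f_0\|_{L^2(\R\times\Omega)}+\|f_1\|_-+\|q_t\|_{\Gamma,-}\lesssim\|z\|_X .
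\]
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\Pi_n=1_{\{r<r_0/4\}}1_{[1,n]}(\Lambda)$. For $t>0$, consider
\[
\Box q_n=-\gamma^{-1}V^*\Pi_n(1_{(0,\infty)}\partial_tq_n),\qquad \bq_n(0)=z .
\]
By \eqref{eq:V}, $V^*\Pi_n$ is the sum of $\Pi_n$ and a causal convolution with an integrable operator-valued kernel. Hence, the contraction principle yields a unique mild solution. By causality, its energy identity reads
\[
\|\bq_n(t)\|_X^2+2\re\langle V^*v,v\rangle=\|z\|_X^2,\qquad v=1_{(0,t)}\Pi_n\partial_tq_n .
\]
For $t<0$, use the same construction with the initial value $(z_1,-z_2)$ and reverse time. As $W$ is even in $\tau$, Lemma~\ref{lem:V} gives, with $I=(-1,1)$,
\[
\|\bq_n(t)\|_X\le\|z\|_X,\qquad \|1_I\Pi_n\partial_tq_n\|_++\|1_I\Box q_n\|_-\lesssim\|z\|_X .
\]
By \eqref{eq:embedding}, $\bq_n$ is bounded in $H^1(I;X_{-1})$. Thus, a subsequence converges weakly in $X$ at every $t\in I$. The limit $\bq_\infty$ is weakly continuous and satisfies the same bounds, with $1_{\{r<r_0/4\}}$ in place of $\Pi_n$.

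Set $q=\varphi q_\infty$ and $f_1=\varphi\Box q_\infty$, where $\varphi\in C_c^\infty(I)$ equals $1$ near $[-1/2,1/2]$. All claims except the trace bound follow. The trace bound is \eqref{eq:trace} for $\chi_1q$, where $\chi_1$ is a cutoff supported in $\{r<r_0/4\}$.
\end{proof}

We abbreviate $1_+=1_{(0,\infty)}$. Derivatives are always taken before multiplying by an indicator function.

\begin{proposition}\label{prop:halfline}
Let $q\in\calY$ be supported in $\{r\le3r_0/4\}$. Then $q$ extends to a collar function $\tilde q$ with
\[
\|\bq(0)\|_X+\|D\tilde q\|_++\|\Box\tilde q\|_-\lesssim K(q)\coloneqq\|1_+\Box q\|_-+\|1_+q_t\|_{\Gamma,-}+\|1_+Dq\|_- .
\]
\end{proposition}
\begin{proof}
For $t<0$, let $\tilde q$ be the function of Lemma~\ref{lem:extension} for $z=\bq(0)$, multiplied by a cutoff which equals $1$ for $r\le3r_0/4$. Then $(\tilde q,\tilde q_t)$ is weakly continuous at $t=0$. Hence, neither $\Box\tilde q$ nor $\tilde q_t|_\Gamma$ contains a Dirac mass. By Lemmas~\ref{lem:V} and~\ref{lem:extension} and by \eqref{eq:obs},
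\[
\|D\tilde q\|_++\|\Box\tilde q\|_-\lesssim K(q)+\|z\|_X .
\]
Now \eqref{eq:energy} gives $\|z\|_X^2\lesssim\|1_+\Box q\|_-\|1_+q_t\|_+\lesssim K(q)(K(q)+\|z\|_X)$. Thus, $\|z\|_X\lesssim K(q)$.
\end{proof}

\subsection{The balanced optimality system}
We now prove the weighted bound suggested by Section~\ref{sec:example}. In the next two propositions, $(x,u)$ with $x=(w,w_t)$ is a trajectory with source $g$ and initial value $x_0$. Functions given on $(0,T)$, such as $w_t$ and $u$, are extended by zero.

\begin{proposition}[Weighted cost]\label{prop:weighted}
Let $p\in\calY$ vanish for $t\ge T$ and satisfy
\[
\Box p=2w_t+e,\qquad p_t|_\Gamma=\alpha u+e_\Gamma\qquad\text{on }(0,T).
\]
Then $\|\chi w_t\|_++\|u\|_{\Gamma,+}\lesssim M$, where
\[
M\coloneqq\|x_0\|_X+\|(x,\mathbf p)\|_{L^2(0,T;X^2)}+\|u\|_\Gamma+\|(g,e)\|_{L^2((0,T)\times\Omega)^2}+\|\chi e\|_++\|e_\Gamma\|_{\Gamma,+}.
\]
\end{proposition}
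\begin{proof}
\emph{Step 1: Localization.} Assume $M<\infty$ and put $v=\chi w_t$. Let $\chi_2$ be a cutoff with $\chi_2=1$ for $r\le r_0/2$ and $\chi_2=0$ for $r\ge3r_0/4$. Then $K(\chi_2p)\lesssim M$. Let $\tilde p$ be the extension of $\chi_2p$ from Proposition~\ref{prop:halfline}, and set $p_\chi=\chi\tilde p$. This collar function equals $\chi p$ for $t>0$, and
\[
1_+\Box p_\chi=2v+\tilde e,\qquad \tilde e=\chi e+1_+[\Box,\chi]\tilde p .
\]
Since $[\Box,\chi]$ has order one, Proposition~\ref{prop:halfline} and \eqref{eq:comm} yield
\begin{equation}\label{eq:step1}
\|Dp_\chi\|_++\|\tilde e\|_++\|[\Box,V]p_\chi\|_-\lesssim M .
\end{equation}

\emph{Step 2: The test function.} For $\eps>0$, let $c_\eps(\tau)=(1-\mathrm i\eps\tau)^{-1/3}$ and $V_\eps=c_\eps V$. The multiplier $c_\eps$ is anticausal, as it averages $f(t+\eps s)$ over $s>0$ with a density proportional to $s^{-2/3}e^{-s}$. It commutes with all spatial operators, and $|c_\eps|\le1$. By \eqref{eq:W}, $V_\eps$ is bounded for each $\eps$. Moreover, $|\arg V_\eps|\le\pi/4+\pi/6<\pi/2$, so that
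\begin{equation}\label{eq:sector}
\re V_\eps\approx|c_\eps|W .
\end{equation}
Here and below, the constants do not depend on $\eps$. The quantity
\[
N=\big\||c_\eps|^{1/2}v\big\|_++\big\||c_\eps|^{1/2}u\big\|_{\Gamma,+}
\]
is finite. Let $q$ be the restriction of $V_\eps p_\chi$ to $t>0$. By anticausality, $q$ vanishes for $t\ge T$, and for $t>0$ we have
\begin{equation}\label{eq:testfunction}
\Box q=2V_\eps v+c_\eps h,\qquad q_t|_\Gamma=\alpha V_\eps u+c_\eps h_\Gamma,
\end{equation}
where $h=V\tilde e+[\Box,V]p_\chi$ and $h_\Gamma=Ve_\Gamma$. By \eqref{eq:step1}, $\|h\|_-+\|h_\Gamma\|_{\Gamma,-}\lesssim M$. As $c_\eps W$ is bounded, $q\in\calY$. Further, $\|1_+Dq\|_-\lesssim\|Dp_\chi\|_+\lesssim M$, and hence $K(q)\lesssim N+M$. A second application of Proposition~\ref{prop:halfline} gives
\begin{equation}\label{eq:step2}
\|\bq(0)\|_X+\|1_+Dq\|\lesssim N+M .
\end{equation}

\emph{Step 3: Coercivity.} Apply Lemma~\ref{lem:green} to $\chi q$. The terms containing $x_0$, $g$ and $[\Box,\chi]q$ are bounded by means of \eqref{eq:step2}. Therefore,
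\[
\big|\langle\gamma v,\Box q\rangle+\langle u,q_t\rangle_\Gamma\big|\lesssim M(N+M).
\]
Since $v$ and $u$ vanish for $t<0$, we may insert \eqref{eq:testfunction} and integrate over all times. The terms containing $h$ and $h_\Gamma$ are bounded by $CNM$. By Lemma~\ref{lem:tangential} and \eqref{eq:W},
\[
\|[V_\eps,\gamma^{1/2}]v\|\lesssim\|W^3\Lambda^{-1}v\|\lesssim M .
\]
Consequently,
\[
2\re\langle\gamma^{1/2}v,V_\eps\gamma^{1/2}v\rangle+\alpha\re\langle u,V_\eps u\rangle_\Gamma\lesssim M(N+M).
\]
By \eqref{eq:sector} and the boundedness of $\gamma^{-1/2}$ on $\calH_+$, the left-hand side is at least $cN^2$. Hence, $N\lesssim M$. The claim follows by monotone convergence as $\eps\to0$.
\end{proof}

\begin{proposition}[Continuity]\label{prop:continuity}
If $\|\chi w_t\|_+$ and $\|u\|_{\Gamma,+}$ are finite, then $x\in C([0,T];X)$ and
\[
\sup_t\|x(t)\|_X\lesssim\|x_0\|_X+\|g\|_{L^2}+\|w_t\|_{L^2}+\|\chi w_t\|_++\|u\|_{\Gamma,+}.
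\]
\end{proposition}
\begin{proof}
For an interval $I\subset[0,T]$, let
\[
\varrho(I)=\|1_Ig\|_{L^2}+\|1_Iw_t\|_{L^2}+\|1_I\chi w_t\|_++\|1_Iu\|_{\Gamma,+}.
\]
By Lemma~\ref{lem:V}, $\varrho(I)\lesssim\varrho([0,T])$, and $\varrho(I)\to0$ as $|I|\to0$.

Let $t_1,t_2$ be times, in either order, with $x(t_1),x(t_2)\in X$, and let $I$ be the interval between them. Take the function $q$ of Lemma~\ref{lem:extension} for $z=x(t_2)$ and translate it by $t_2$. By \eqref{eq:embedding}, its mollifications in time are smooth with values in $D(A_0)$. Insert them into \eqref{eq:green}. As $\chi=1$ on the support of $f_1$, the right-hand side is bounded by $C\varrho(I)\|z\|_X$. The left-hand side converges by the weak continuity of $\bq$. Dividing by $\|z\|_X$, we find
\begin{equation}\label{eq:twotimes}
\|x(t_2)\|_X\le C_0\|x(t_1)\|_X+C\varrho(I),\qquad\text{where }C_0=1\text{ if }|I|\le1/2 .
\end{equation}
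The choice $t_1=0$ gives the asserted bound for almost every $t_2$. Since $x\in C([0,T];X_{-1})$, the bound holds at all times and $x$ is weakly continuous in $X$. Thus, \eqref{eq:twotimes} applies to all $t_1,t_2$ and shows that $\|x(\cdot)\|_X$ is continuous. Hence, $x$ is strongly continuous.
\end{proof}

We can now prove our main result.

\begin{theorem}[Balanced regularity]\label{thm:main}
Let $\Omega\subset\R^d$, $d\ge2$, be a smooth bounded domain whose boundary has positive principal curvatures everywhere. Let $0<T\le\infty$, $\alpha>0$ and $\beta\ge0$, with $\beta=0$ if $T=\infty$. Then, for all $x_0\in X$ and $g\in L^2((0,T)\times\Omega)$, the optimal state and the multiplier of \eqref{eq:OCP} satisfy $x^*,\lambda\in C([0,T];X)$, and
\[
\sup_{t\in[0,T]}\|x^*(t)\|_X\le C\big(\|x_0\|_X+\|g\|_{L^2((0,T)\times\Omega)}\big).
\]
The constant $C$ is independent of the data. If $\beta=0$, it depends only on $\Omega$ and $\alpha$.
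\end{theorem}
\begin{proof}
We omit the asterisks. By Propositions~\ref{prop:weighted} and~\ref{prop:continuity}, it suffices to find a suitable $p$ and to bound $M$ by the data. We use \eqref{eq:scalar}, \eqref{eq:apriori} and the following consequences of \eqref{eq:embedding} and interpolation:
\begin{equation}\label{eq:lower}
\|\chi e\|_+\lesssim\|e\|_{L^2(0,T;H^{1/4}(\Omega))},\qquad \|e_\Gamma\|_{\Gamma,+}\lesssim\|e_\Gamma\|_{L^2(0,T;H^{1/4}(\Gamma))}.
\end{equation}

\emph{The case $T=\infty$.} Take $p=\lambda_1$, $e=0$ and $e_\Gamma=w|_\Gamma$.

\emph{The case $T<\infty$, $\beta=0$.} Here, $\lambda_1(T)=0$ and $\partial_t\lambda_1(T)=w(T)$, so that we have to correct the terminal velocity. Let $G=A_0^{1/4}$. The trace inequality in time gives
\[
\|Gw(T)\|_{L^2(\Omega)}^2\le\|Gw(0)\|_{L^2(\Omega)}^2+2\int_0^T\|w\|_{H^1(\Omega)}\|w_t\|_{L^2(\Omega)}\,\mathrm dt .
\]
Define $\phi(t)=e^{(t-T)G}G^{-2}\sin((t-T)G^2)w(T)$. Then $\phi(T)=0$, $\phi_t(T)=w(T)$ and
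\[
\Box\phi=G^2\phi+2Ge^{(t-T)G}\cos((t-T)G^2)w(T).
\]
By the spectral theorem, the norms of $G^2\phi$, $G^{3/2}\phi_t$ and $G^{1/2}\Box\phi$ in $L^2((0,T)\times\Omega)$ are bounded by $C\|Gw(T)\|_{L^2(\Omega)}$, uniformly in $T$. Recall that $D(G^s)=H^{s/2}(\Omega)$ for $0\le s\le2$. Take
\[
p=\lambda_1-\phi,\qquad e=-\Box\phi,\qquad e_\Gamma=(w-\phi_t)|_\Gamma .
\]
As $\mathbf p(T)=0$, the extension of $p$ by zero belongs to $\calY$. The bound on $M$ follows from \eqref{eq:lower} and the trace theorem $H^{3/4}(\Omega)\to H^{1/4}(\Gamma)$.

\emph{The case $\beta>0$.} Let $\varphi\in C^\infty([0,T])$ equal $1$ on $[0,T/2]$ and vanish near $T$. Then $\varphi w$ defines a trajectory with control $\varphi u$, initial value $x_0$ and source $\varphi g+2\varphi'w_t+\varphi''w$. For this trajectory, take $p=\varphi\lambda_1$, so that
\[
e=2\partial_t(\varphi'\lambda_1)-\varphi''\lambda_1-2\varphi'w,\qquad e_\Gamma=(\varphi w+\varphi'\lambda_1)|_\Gamma .
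\]
Proposition~\ref{prop:halfline}, applied to $\chi\varphi'\lambda_1\in\calY$, bounds $\|\chi\partial_t(\varphi'\lambda_1)\|_+$. The other terms are covered by \eqref{eq:lower}. This proves the claim on $[0,T/2]$. The last two equations of \eqref{eq:scalar} are invariant under
\[
(w,u,\lambda_1)(t)\mapsto(w,u,-\lambda_1)(T-t).
\]
The reversed trajectory starts at $(w(T),-w_t(T))\in X$, whose norm is bounded by the terminal cost. Hence, the same argument proves the claim on $[T/2,T]$.
\end{proof}

\section{Necessity of strict convexity}\label{sec:necessity}
Near a point of nonpositive curvature, an almost tangent wave leaves the boundary layer and does not return on the relevant time scale. We construct small initial values for which the optimal control prevents this by exciting a much larger evanescent wave.

\begin{theorem}\label{thm:necessity}
Let $\Omega\subset\R^d$, $d\ge2$, be a smooth bounded domain, and let some principal curvature be nonpositive at some point of $\Gamma$. Let $T$, $\alpha$, $\beta$ be as in Theorem~\ref{thm:main} and $g=0$. Then, for all $x_0$ in a dense $G_\delta$-subset of $X$, the optimal state satisfies
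\[
\limsup_{\delta\to0}\frac1\delta\int_0^\delta\|w_t^*(t)\|_{L^2(\Omega)}^2\,\mathrm dt=\infty .
\]
\end{theorem}
\begin{proof}
\emph{Step 1: Rescaling.} Let $\kappa\le0$ be the principal curvature in question. Choose coordinates $y=(y_1,\dots,y_{d-1})$ on $\Gamma$ which are centered and orthonormal at the given point, such that $\nabla_\Gamma y_1(0)$ is the principal direction and $|\nabla_\Gamma y_1|=1$ near $0$. For instance, $y_1$ can be taken as a signed distance function in $\Gamma$. In the coordinates $(r,y)$, the Euclidean gradient of $y_1$ satisfies
\begin{equation}\label{eq:eikonal}
|\nabla y_1|^2=|(I-rS)^{-1}\nabla_\Gamma y_1|^2=1+2\kappa r+O(r|y|+r^2).
\end{equation}
For functions $\phi(s,\rho,\xi)$ on $Q=\R\times(0,\infty)\times\R^{d-1}$, define
\[
(\mathcal U_\delta\phi)(t,r,y)=\delta^{-(d+1)/2}e^{\mathrm i(y_1-t)/\delta^3}\phi\Big(\frac t\delta,\frac r{\delta^2},\frac{y-te_1}\delta\Big).
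\]
Let $\phi\in C_c^\infty(\overline Q)$. Then $\delta^{-1/2}\|\mathcal U_\delta\phi\|_{L^2(\R\times\Omega)}\to\|\phi\|_{L^2(Q)}$ as $\delta\to0$. On the support of $\mathcal U_\delta\phi$, we have $y=O(\delta)$ and $r=O(\delta^2)$. Hence, \eqref{eq:eikonal} and the chain rule give
\begin{equation}\label{eq:model}
\delta^4(\partial_t^2-\Delta+1)\,\mathcal U_\delta\phi=\mathcal U_\delta\big(\calS\phi+O(\delta)\big),\qquad \calS=-2\mathrm i\partial_s-\partial_\rho^2+2\kappa\rho,
\end{equation}
where the remainder is uniform and supported in $\operatorname{supp}\phi$.

\emph{Step 2: An evanescent wave.} Fix nonzero $a\in C_c^\infty(\R^{d-1})$ and $b\in C_c^\infty(0,1)$, and let $\zeta\in C_c^\infty([0,\infty))$ equal $1$ near $0$. Put
\[
\phi_n=n^{1/2}a(\xi)\zeta(\rho)e^{-n\rho+\mathrm in^2s/2}\big(b(s)+\mathrm i\rho\,b'(s)/n\big).
\]
Where $\zeta$ is locally equal to $1$, we have
\[
\calS\phi_n=2\kappa\rho\phi_n+2n^{-1/2}\rho\,a(\xi)b''(s)e^{-n\rho+\mathrm in^2s/2},
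\]
and elsewhere all terms are exponentially small. Thus, $\|\calS\phi_n\|_{L^2(Q)}=O(1/n)$, whereas $\|\phi_n\|_{L^2(Q)}$ has a positive limit. Given $\eps\in(0,1)$, we may therefore fix $\phi\in C_c^\infty(\overline Q)$, supported in $0<s<1$, with
\[
\|\phi\|_{L^2(Q)}=1,\qquad \|\calS\phi\|_{L^2(Q)}<\eps .
\]

Let $\tilde w_\delta=\delta^3\mathcal U_\delta\phi$ and $u_\delta=\partial_\nu\tilde w_\delta$. With constants depending on $\phi$,
\[
\partial_t\tilde w_\delta=\mathcal U_\delta(-\mathrm i\phi+O(\delta^2)),\qquad \sup_t\|\tilde{\mathbf w}_\delta(t)\|_X\le C,\qquad \|u_\delta\|_{L^2(\R\times\Gamma)}^2\le C\delta .
\]
Let $w_\delta$ solve the state equation backward in time, with control $u_\delta$ and with $w_\delta=0$ for $t\ge\delta$. The difference $w_\delta-\tilde w_\delta$ satisfies the homogeneous Neumann condition. By \eqref{eq:model} and the energy inequality, we have for small $\delta$
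\begin{equation}\label{eq:close}
\sup_{t\ge0}\|\mathbf w_\delta(t)-\tilde{\mathbf w}_\delta(t)\|_X\le\eps .
\end{equation}
Hence, $x_{0,\delta}\coloneqq\mathbf w_\delta(0)$ has norm at most $\eps$, and $J(\mathbf w_\delta,u_\delta)\le C\delta$.

\emph{Step 3: The optimal state contains this wave.} Let $w_\delta^*$ be optimal for the initial value $x_{0,\delta}$. Its cost is at most $C\delta$ as well. Let $v_\delta=\partial_t(w_\delta^*-w_\delta)$, extended by zero to $t<0$. Since the initial values agree, $(\partial_t^2-\Delta+1)v_\delta=0$ in $(-\infty,T)\times\Omega$ in the sense of distributions. Moreover, $\|v_\delta\|_{L^2}^2\le C\delta$.

The functions $\mathcal U_\delta^{-1}v_\delta$ are defined on sets which exhaust $Q$, and their extensions by zero are bounded in $L^2(Q)$. Let $\psi$ be a weak limit point as $\delta\to0$. Then $\psi=0$ for $s<0$. Applying \eqref{eq:model} to test functions in $C_c^\infty(Q)$ shows $\calS\psi=0$ in $Q$. Hence, for almost every $(\omega,\xi)$, the Fourier transform $f=\hat\psi(\omega,\cdot,\xi)$ with respect to $s$ belongs to $L^2(0,\infty)$ and solves
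\[
f''=2(\omega+\kappa\rho)f .
\]
For $\omega<0$, this equation has no nonzero solution in $L^2(0,\infty)$. Indeed, its solutions are trigonometric if $\kappa=0$. If $\kappa<0$, they are Airy functions which oscillate with an amplitude of order $\rho^{-1/4}$. Thus, $\hat\psi$ vanishes for $\omega<0$. But $\psi$ is supported in $s\ge0$, so that $\hat\psi(\cdot,\rho,\xi)$ is the boundary value of a function in the Hardy space $H^2$ of a half-plane. Such a function is zero if its boundary value vanishes on a set of positive measure \cite{Duren}. Therefore, $\psi=0$.

\emph{Step 4: Conclusion.} By Step~3, $\delta^{-1}\langle v_\delta,\mathcal U_\delta\phi\rangle_{L^2}\to0$, and by Step~2, $\delta^{-1}\langle\partial_t\tilde w_\delta,\mathcal U_\delta\phi\rangle_{L^2}\to-\mathrm i$. Together with \eqref{eq:close}, this gives
\[
\liminf_{\delta\to0}\delta^{-1/2}\|\partial_tw_\delta^*\|_{L^2((0,\delta)\times\Omega)}\ge1-\eps,\qquad \|x_{0,\delta}\|_X\le\eps .
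\]
As $\eps$ is arbitrary, the norms of the bounded linear operators $x_0\mapsto\delta^{-1/2}1_{(0,\delta)}w_t^*$ from $X$ to $L^2$ tend to infinity as $\delta\to0$. These norms are the same for real and for complex data. The Banach--Steinhaus theorem completes the proof.
\end{proof}

\begin{remark}
Steps~1 and~2 do not use the sign of $\kappa$. For $T<\infty$, the trajectory with control $u_\delta$ and zero initial value has cost $O(\eps^2)+o(1)$ as $\delta\to0$, while its maximal energy norm is at least $1-\eps-o(1)$. By the closed graph theorem, every domain thus admits trajectories of finite cost and unbounded energy. So Theorem~\ref{thm:main} is a consequence of optimality and not merely of the finiteness of the cost.
\end{remark}

\section{Application: the optimal feedback semigroup}\label{sec:feedback}
Let $T=\infty$ and $g=0$. By Proposition~\ref{prop:optsys}, the optimal value is $\frac12\langle Px_0,x_0\rangle_X$ for a self-adjoint operator $P\in L(X)$. Define $\Phi(t)x_0=x^*(t)$, which is a priori only an element of $X_{-1}$.

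\begin{corollary}\label{cor:feedback}
For a smooth bounded domain $\Omega\subset\R^d$, $d\ge2$, the following statements are equivalent:
\begin{enumerate}[label=(\roman*)]
\item All principal curvatures of $\Gamma$ are positive everywhere.
\item $(\Phi(t))_{t\ge0}$ is a $C_0$-semigroup on $X$.
\item For every $x_0\in X$, the optimal state is essentially bounded in $X$ near $t=0$.
\end{enumerate}
In this case, the semigroup is exponentially stable. Its generator $A_P$ satisfies $PD(A_P)\subset D(A^*)$ and
\[
A_Pz=A_{-1}z-\tfrac1\alpha BB^*Pz,\qquad A^*Pz+PA_Pz+z=0,\qquad z\in D(A_P).
\]
For $x_0\in D(A_P)$, the optimal control is continuous and $u^*(t)=-\frac1\alpha B^*Px^*(t)$ for all $t\ge0$.
\end{corollary}
\begin{proof}
Assume (i). By Theorem~\ref{thm:main}, the operators $\Phi(t)$ are bounded on $X$ and strongly continuous in $t$. As $x^*(t)\in X$, the problem can be restarted at every time. The optimality of tails and uniqueness give the semigroup law, which proves (ii). Clearly, (ii) implies (iii), and (iii) implies (i) by Theorem~\ref{thm:necessity}. All orbits lie in $L^2(0,\infty;X)$, so that Datko's theorem \cite{Datko} yields exponential stability.

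Let $t\ge0$ and $z\in X$. In \eqref{eq:multiplier}, choose the trajectory which is uncontrolled on $[0,t]$, equals $z$ at time $t$ and is optimal afterwards. By \eqref{eq:optsys}, the integral over $(0,t)$ equals $\langle\lambda(t),z\rangle_X-\langle\lambda_0,h_0\rangle_X$. By polarization, the integral over $(t,\infty)$ equals $\langle Px^*(t),z\rangle_X$. Hence, $\lambda(t)=-Px^*(t)$.

If $x_0\in D(A_P)$, then $x^*$ and $\lambda$ are continuously differentiable in $X$. Thus, $A_{-1}\lambda=\lambda'-x^*$ is continuous in $X$, so that $\lambda$ is continuous in $D(A)=D(A^*)$. The feedback law now follows from \eqref{eq:optsys}. The two identities are the state equation and the adjoint equation at $t=0$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
For the energy regulator \eqref{eq:OCP} with unconstrained Neumann control on the whole boundary of a smooth domain in dimension $d\ge2$, the cost functional always makes the multiplier continuous in the energy space. It does the same for all optimal states precisely if the principal curvatures of the boundary are positive. In that case, optimization turns a system which is not well-posed in the energy space into an exponentially stable $C_0$-semigroup. The proof uses the linearity of the optimality system and the control of the entire boundary. We do not treat control constraints or controls acting on a part of the boundary.

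\end{document}
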